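# A SHORT PROOF OF THE CHARACTERIZATION OF D-OPTIMAL DESIGNS IN INFINITE DIMENSIONAL BAYESIAN INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Daon's characterization of D-optimal designs for linear Gaussian inverse problems with iid noise, where the measurements are $m$ arbitrary unit vectors of a Hilbert space. One QR factorization and the inequality $\log x\le x-1$ bound the design criterion and identify every case of equality. The intermediate value theorem shows that the bound is attained. In the same model we determine exactly when some optimal design repeats a measurement. We also rederive the gain from a repeated measurement when the errors are correlated.

## 1. Introduction

An experimenter who can afford only a few measurements has to decide which ones to take. In the Bayesian setting, a design is called D-optimal if it maximizes the expected information gain from prior to posterior. For linear Gaussian problems this gain is a log-determinant, also when the unknown is a function [1].

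Computed D-optimal designs often put several sensors at nearly the same place. To explain this *sensor clusterization*, Daon [3] introduced a relaxed model in which every unit vector of a Hilbert space is an admissible measurement. The main result of that paper [3, section 4.1] describes the optimal designs under iid noise. They measure only leading eigenvectors of the prior covariance of the observed state, and they lower the variances of those eigenvectors to one common level. Such an allocation is known as *water-filling*. Our purpose is to prove this result by a simpler route.

**1.1. Related Work.** The argument in [3] differentiates an operator determinant and uses Lagrange multipliers to reach a nonlinear eigenvalue problem. A simultaneous diagonalization lemma reduces this to a scalar allocation problem. That problem is solved by concavity, and its solution is realized with Givens rotations.

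Finite-dimensional versions of the result have a longer history. Water-filling for Gaussian channels is classically derived from Hadamard's inequality and a scalar optimization [2, chapter 9]. That derivation has no rank constraint, so its bound is not sharp here when the water would cover more than $m$ modes. Witsenhausen [11] solved the rank-constrained problem with a budget on the sum of the squared norms. We rely on [7, section III-B] for an account of his results and have not examined his proof.

Individual norm constraints are treated by Massey, Ruiz and Stojanoff [8], who describe the optimizers using majorization and the Schur–Horn theorem. Recently Kleywegt, Milz, Singh and Xie [6] constructed an optimal design from Weyl's inequalities, a water-filling problem with capacities, a majorization argument and the Schur–Horn theorem. Both papers cover many criteria besides the determinant, and our proof does not replace them in that generality.

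The tools we use are old. Bounding a normalized determinant by a trace is familiar from the equivalence theorem of Kiefer and Wolfowitz [5]. Rotating a linear map into a convenient form is common in precoder design [9]. Lemma 3.3 and its inductive proof are classical (see Fillmore [4]), and the lemma plays the part of [3, Lemma B.2].

**1.2. Contribution.** Our contribution is the proof of Theorem 4.1, which covers unit length measurements with iid noise. We rotate the measurements so that the $i$th is orthogonal to the first $i-1$ prior eigenvectors. After a diagonal rescaling, the $m\times m$ covariance of the data then has trace at most $m$, and hence determinant at most one.

This one estimate, (4.3), replaces the derivative calculations, the Lagrange multipliers, the simultaneous diagonalization and the scalar optimization of [3]. It uses neither the Weyl inequalities of [6] nor the majorization of [6, 8]. Its equality case says that a matrix is the identity, and all optimal designs can be read off from this. Infinite dimension, the rank constraint, and repeated or zero eigenvalues need no separate treatment. The existence of an optimal design is part of the conclusion.

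Two further statements follow by rotating measurements. Corollary 4.2 decides when an optimal design with a repeated measurement exists under iid noise. Proposition 5.1 recovers the formula of [3, section 5] for correlated errors.

**1.3. An Example of Clusterization.** Consider the heat equation on $[0,\pi]$ with homogeneous Dirichlet conditions, observed at time $T>0$. Give the initial condition the prior $N(0,(-\Delta)^{-1})$. The covariance of the final state has eigenpairs

$$\mathbf e_i(x)=\sqrt{2/\pi}\,\sin(ix),\qquad \lambda_i=i^{-2}\exp(-2i^2T).$$

Take three measurements of unit norm in $L^2(0,\pi)$, with iid noise of precision $\sigma^{-2}=\lambda_2^{-1}-\lambda_1^{-1}$. Since $2\lambda_2^{-1}<\lambda_3^{-1}$, the weights of section 4.1 are $(\eta_1,\eta_2,\eta_3)=(2,1,0)$. By Theorem 4.1, both

$$(\mathbf e_1,\ \mathbf e_1,\ \mathbf e_2)\qquad\text{and}\qquad\Big(\mathbf e_1,\ \frac{\mathbf e_1+\mathbf e_2}{\sqrt2},\ \frac{\mathbf e_1-\mathbf e_2}{\sqrt2}\Big)$$

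are optimal. In this example clusterization is possible but is not forced.

**1.4. Remarks to the Reader.** The main argument is in section 4.1. It uses the standard facts of section 2, Observation 3.1, and two lemmas proved in Appendix A. No lemma of [3] is assumed. Sections 4.2 and 5 and Appendix B are not needed for the theorem.

## 2. Preliminaries and Notation

**2.1. Bayesian Inverse Problems.** Let $\mathcal H$ and $\bar{\mathcal H}$ be real, separable, infinite-dimensional Hilbert spaces. The unknown $\mathbf m\in\mathcal H$ has prior $N(0,\Gamma_{\rm pr})$, with $\Gamma_{\rm pr}$ trace class. The forward operator $\mathcal F:\mathcal H\to\bar{\mathcal H}$ is bounded and linear. (In [3] it maps into a Banach space embedded in $\bar{\mathcal H}$. We compose it with the embedding.)

An observation operator $\mathcal O:\bar{\mathcal H}\to\mathbb R^m$ has *rows* $o_1,\dots,o_m\in\bar{\mathcal H}$, meaning that $(\mathcal Ou)_j=\langle o_j,u\rangle$. Writing $vv^*$ for the map $u\mapsto\langle v,u\rangle v$, we have $\mathcal O^*\mathcal O=\sum_j o_jo_j^*$. The data are

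$$\mathbf d=\mathcal O(\mathcal F\mathbf m+\varepsilon')+\varepsilon .$$

Here $\varepsilon'\sim N(0,\Gamma_{\rm model})$ is model error, $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$ is measurement noise, and $\mathbf m,\varepsilon',\varepsilon$ are independent. The total error has covariance $\Sigma=\sigma^2I+\mathcal O\Gamma_{\rm model}\mathcal O^*$.

The prior covariance of the state $\mathcal F\mathbf m$ is $G:=\mathcal F\Gamma_{\rm pr}\mathcal F^*$. We assume $G\ne0$, since otherwise no measurement is informative. By Gaussian conditioning [10], the posterior covariance of the state is

$$G_{\rm post}:=\mathcal F\Gamma_{\rm post}\mathcal F^*=G-G\mathcal O^*(\Sigma+\mathcal OG\mathcal O^*)^{-1}\mathcal OG. \tag{2.1}$$

The spectral theorem gives $G=\sum_{i\ge1}\lambda_i\mathbf e_i\mathbf e_i^*$, with orthonormal $\mathbf e_i$ and summable $\lambda_1\ge\lambda_2\ge\dots\ge0$. If $\mu\ge\lambda_i$, then $\mu I-G$ is positive semidefinite on the invariant subspace $\{\mathbf e_1,\dots,\mathbf e_{i-1}\}^\perp$. Every $v$ in this subspace therefore satisfies

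$$\langle Gv,v\rangle\le\mu\|v\|^2,\quad\text{with equality only if } Gv=\mu v. \tag{2.2}$$

**2.2. D-Optimal Design in Infinite Dimensions.** We use the design criterion that [3] takes from [1]:

$$\Psi(\mathcal O):=\tfrac12\log\det\big(I+\Gamma_{\rm pr}^{1/2}\mathcal F^*\mathcal O^*\Sigma^{-1}\mathcal O\mathcal F\Gamma_{\rm pr}^{1/2}\big). \tag{2.3}$$

Put $B=\Sigma^{-1/2}\mathcal O\mathcal F\Gamma_{\rm pr}^{1/2}$. The finite-rank operators $B^*B$ and $BB^*$ have the same nonzero eigenvalues, with multiplicity. So only $m\times m$ determinants are needed:

$$\Psi(\mathcal O)=\tfrac12\log\frac{\det(\Sigma+\mathcal OG\mathcal O^*)}{\det\Sigma}. \tag{2.4}$$

## 3. The Constrained Optimization Problem

A *design* is an observation operator whose $m$ rows have unit length. It is *D-optimal* if it maximizes $\Psi$ among designs. This is the problem posed in [3, section 3].

**3.1. The Objective and its Symmetry.** Rotating the data loses no information.

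**Observation 3.1.** *Let $Q$ be an orthogonal $m\times m$ matrix. Replacing $\mathcal O$ by $Q\mathcal O$ does not change $\mathcal O^*\mathcal O$, $\Psi$, $G_{\rm post}$, or the sum of the squared lengths of the rows.*

Indeed, $Q^tQ=I$, both matrices in (2.4) are conjugated by $Q$, and the sum in question is $\operatorname{tr}\mathcal O^*\mathcal O$. After choosing a rotation we will bound the objective with the following lemma.

**Lemma 3.2** (Proved in Appendix A). *If $M$ is a symmetric positive definite $m\times m$ matrix with $\operatorname{tr}M\le m$, then $\log\det M\le0$, with equality only for $M=I$.*

**3.2. Unit Length Constraints.** A rotation may change the lengths of individual rows. The next lemma, applied to $\mathcal O\mathcal O^*$, shows that whenever the squared lengths sum to $m$, some rotation makes them all equal to one.

**Lemma 3.3** (Proved in Appendix A). *Let $A$ be a symmetric operator on an $n$-dimensional Euclidean space, with $\operatorname{tr}A=n$. There is an orthonormal basis $q_1,\dots,q_n$ with $\langle Aq_j,q_j\rangle=1$ for all $j$.*

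## 4. Analysis of Optimal Designs — Vanishing Model Error

In this section $\Gamma_{\rm model}=0$, so $\Sigma=\sigma^2I$.

**4.1. Characterizing D-Optimal Designs.** On $(0,\lambda_1]$, the continuous function $t\mapsto\sum_{i=1}^m\big(1/t-1/\max(\lambda_i,t)\big)$ decreases strictly from $\infty$ to $0$. Let $\theta$ be the point where it equals $m/\sigma^2$. For $1\le i\le m$ set

$$\mu_i:=\max(\lambda_i,\theta),\qquad \eta_i:=\sigma^2\Big(\frac1\theta-\frac1{\mu_i}\Big),\qquad\text{so that}\quad\sum_{i=1}^m\eta_i=m. \tag{4.1}$$

Let $k$ be the number of indices $i\le m$ with $\lambda_i>\theta$. Then $\eta_1\ge\dots\ge\eta_k>0$, and $\eta_i=0$ for $i>k$.

These are the water-filling weights of [3]. The $k$ smallest precisions $\lambda_i^{-1}$ are raised to the common level $\lambda_i^{-1}+\sigma^{-2}\eta_i=\theta^{-1}$. We have made explicit that at most $m$ modes take part, as they must, since $\operatorname{rank}\mathcal O\le m$.

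**Theorem 4.1.** *Assume $\Gamma_{\rm model}=0$, $\sigma>0$ and $G\neq0$, and let $m\ge1$.*

*(a) D-optimal designs exist, and the optimal value is $\Psi_\star:=\frac12\sum_{i=1}^k\log(\lambda_i/\theta)$.*

*(b) A design $\mathcal O$ is D-optimal if and only if*

$$\mathcal O^*\mathcal O=\sum_{i=1}^k\eta_if_if_i^*\quad\text{for some orthonormal } f_1,\dots,f_k\text{ with }Gf_i=\lambda_if_i. \tag{4.2}$$

*In particular, $\mathcal O^*\mathcal O$ and $G$ are then simultaneously diagonalizable.*

*(c) For such a design, $G_{\rm post}=G-\sum_{i=1}^k(\lambda_i-\theta)f_if_i^*$, and $G_{\rm post}o_j=\theta o_j$ for every $j$.*

The last assertion is the eigenvalue problem [3, (4.1)], together with the statement that all of its Lagrange multipliers are equal.

*Proof.* Let $D=\operatorname{diag}\big(\sqrt{\theta/\mu_i}\big)_{i=1}^m$. For any observation operator $V$, define the positive definite matrix

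$$M(V):=D\,(I+\sigma^{-2}VGV^*)\,D .$$

By (2.4), $\Psi(V)=\Psi_\star+\frac12\log\det M(V)$.

*Upper bound.* Let $\mathcal O$ be a design. By QR factorization of the square matrix with columns $\mathcal O\mathbf e_1,\dots,\mathcal O\mathbf e_m$, there is an orthogonal $Q$ such that $(Q\mathcal O\mathbf e_1,\dots,Q\mathcal O\mathbf e_m)$ is upper triangular. In other words, the rows of $V:=Q\mathcal O$ satisfy $v_i\perp\mathbf e_1,\dots,\mathbf e_{i-1}$. Also $\sum_i\|v_i\|^2=m=\sum_i\eta_i$. By (2.2) and (4.1),

$$\operatorname{tr}M(V)=\sum_{i=1}^m\frac{\theta}{\mu_i}\Big(1+\frac{\langle Gv_i,v_i\rangle}{\sigma^2}\Big)\le\theta\sum_{i=1}^m\Big(\frac1{\mu_i}+\frac{\|v_i\|^2}{\sigma^2}\Big)=\theta\sum_{i=1}^m\Big(\frac1{\mu_i}+\frac{\eta_i}{\sigma^2}\Big)=m. \tag{4.3}$$

Lemma 3.2 gives $\Psi(\mathcal O)=\Psi(V)\le\Psi_\star$.

*Equality.* Suppose $\Psi(\mathcal O)=\Psi_\star$. Then $M(V)=I$ by Lemma 3.2. Thus (4.3) is an equality, and (2.2) gives $Gv_i=\mu_iv_i$ for every $i$. The entries of $M(V)=I$ now read

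$$\delta_{ij}+\frac{\mu_i}{\sigma^2}\langle v_i,v_j\rangle=\frac{\mu_i}{\theta}\delta_{ij},\qquad\text{that is,}\qquad\langle v_i,v_j\rangle=\eta_i\delta_{ij}.$$

So $v_i=0$ for $i>k$. Since $\mathcal O^*\mathcal O=V^*V$, (4.2) holds with $f_i=v_i/\sqrt{\eta_i}$.

*Attainment.* Take any orthonormal $f_1,\dots,f_k$ with $Gf_i=\lambda_if_i$, for instance $f_i=\mathbf e_i$. Let $W$ have rows $\sqrt{\eta_1}f_1,\dots,\sqrt{\eta_k}f_k$, followed by $m-k$ zero rows. Then $M(W)=I$ by (4.1), so $\Psi(W)=\Psi_\star$. By (2.3), $\Psi(\mathcal O)$ depends only on $\mathcal O^*\mathcal O$. Hence every design satisfying (4.2) has value $\Psi_\star$.

Such a design exists. The matrix $WW^*$ has trace $m$, so Lemma 3.3 gives an orthonormal basis $q_j$ of $\mathbb R^m$ for which the vectors $o_j:=W^*q_j$ have unit length. They satisfy $\sum_jo_jo_j^*=W^*W$. This proves (a) and (b).

*Posterior.* Let $\mathcal O$ be D-optimal, with $V$ as above. The identity $M(V)=I$ says that $\sigma^2I+VGV^*=\operatorname{diag}(\sigma^2\mu_i/\theta)$. Using (2.1), $Gv_i=\mu_iv_i$ and (4.2),

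$$G-G_{\rm post}=\frac{\theta}{\sigma^2}\sum_{i=1}^m\mu_iv_iv_i^*=\frac{\theta}{\sigma^2}\,G\,\mathcal O^*\mathcal O=\sum_{i=1}^k(\lambda_i-\theta)f_if_i^*.$$

Each $o_j$ lies in $\operatorname{ran}\mathcal O^*=\operatorname{span}\{f_1,\dots,f_k\}$, where $G_{\rm post}$ acts as $\theta I$. $\square$

**4.2. Sensor Clusterization.** Condition (4.2) constrains only the sum $\sum_jo_jo_j^*$, which can leave room for two measurements to coincide. This possibility is illustrated in [3, section 4.2]. The following corollary says exactly when it occurs.

**Corollary 4.2** (Proved in Appendix B). *Under the assumptions of Theorem 4.1, some D-optimal design has two equal rows if and only if $k<m$ and $\eta_1\ge2$. For fixed $G$ and $\sigma$, this holds for all sufficiently large $m$.*

## 5. Analysis of Optimal Designs — Non-Vanishing Model Error

Now let $\Gamma_{\rm model}$ be arbitrary, and let $\widehat{\mathcal O}$ consist of the first $m-1$ rows of $\mathcal O$. Put

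$$\widehat\Sigma=\sigma^2I+\widehat{\mathcal O}\Gamma_{\rm model}\widehat{\mathcal O}^*,\qquad\widehat K=\widehat\Sigma+\widehat{\mathcal O}G\widehat{\mathcal O}^*.$$

**Proposition 5.1** (Proved in Appendix B). *Suppose the last row of $\mathcal O$ repeats row $j<m$. Then*

$$\Psi(\mathcal O)-\Psi(\widehat{\mathcal O})=\frac12\log\frac{2-\sigma^2(\widehat K^{-1})_{jj}}{2-\sigma^2(\widehat\Sigma^{-1})_{jj}}. \tag{5.1}$$

*If $\widehat{\mathcal O}$ is fixed and $\widehat{\mathcal O}\Gamma_{\rm model}\widehat{\mathcal O}^*$ is invertible, this gain tends to zero as $\sigma\to0$.*

Let $\widehat G_{\rm post}$ be the posterior covariance (2.1) for $\widehat{\mathcal O}$. Then $\widehat\Sigma^{-1}-\widehat K^{-1}=\widehat\Sigma^{-1}\widehat{\mathcal O}\widehat G_{\rm post}\widehat{\mathcal O}^*\widehat\Sigma^{-1}$. So (5.1) is the formula of [3, Corollary 1], with the factor $\frac12$ that is omitted there.

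## 6. Conclusion

For unit length measurements with iid noise, the characterization of D-optimal designs follows from two rotations of the data. The first makes the design triangular, so that a trace estimate gives the upper bound and its equality case. The second equalizes the lengths of the rows, so that the bound is attained. The freedom to rotate also explains how clustered and unclustered designs can be optimal for the same problem.

## Appendix A. General Lemmas

*Proof of Lemma 3.2.* Let $x_1,\dots,x_m>0$ be the eigenvalues of $M$. Then

$$\log\det M=\sum_i\log x_i\le\sum_i(x_i-1)\le0.$$

Equality forces every $x_i=1$, and then $M=I$ by symmetry. $\square$

*Proof of Lemma 3.3.* We use induction on $n$, the cases $n\le1$ being trivial. Let $n\ge2$. The values of $\langle Aq,q\rangle$ on an orthonormal basis average to one, so one of them is at most one and one is at least one. The unit sphere is connected, so $\langle Aq_1,q_1\rangle=1$ for some unit vector $q_1$. The compression of $A$ to $q_1^\perp$ has trace $n-1$, and the induction hypothesis supplies $q_2,\dots,q_n$. $\square$

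## Appendix B. Repeated Measurements

*Proof of Corollary 4.2.* Suppose a D-optimal design contains the row $o$ twice. By (4.2), $k=\operatorname{rank}\mathcal O<m$ and $\eta_1=\|\mathcal O^*\mathcal O\|\ge\|\mathcal Oo\|^2\ge2$.

Conversely, suppose $k<m$ and $\eta_1\ge2$. Let $U$ have the $m-1$ rows $\sqrt{\eta_i}\,\mathbf e_i$, $i<m$. Then $A:=UU^*=\operatorname{diag}(\eta_1,\dots,\eta_{m-1})$ has trace $m$, and

$$\eta_{m-1}\le\frac m{m-1}\le2\le\eta_1 .$$

Hence $\langle Aq,q\rangle=2$ for some unit vector $q\in\mathbb R^{m-1}$. This is immediate for $m=2$, and follows from connectedness of the sphere for $m>2$.

The compression of $A$ to the $(m-2)$-dimensional space $q^\perp$ has trace $m-2$. Let $q_3,\dots,q_m$ be the basis given by Lemma 3.3, and set

$$o_1=o_2=U^*q/\sqrt2,\qquad o_j=U^*q_j\quad(3\le j\le m).$$

These are unit vectors with $\sum_jo_jo_j^*=U^*U$. They form a D-optimal design by Theorem 4.1(b).

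For the last assertion, note that $k\le m/2$ implies $k<m$ and $\eta_1\ge m/k\ge2$. Suppose instead that $k>m/2$, and put $n=\lceil m/2\rceil$. Then $\lambda_n>\theta$, while $\eta_1\le m$ gives $\theta^{-1}\le\lambda_1^{-1}+m\sigma^{-2}$. Thus

$$n\lambda_n>\frac{m/2}{\lambda_1^{-1}+m\sigma^{-2}}.$$

As $m\to\infty$, the right side tends to $\sigma^2/2$. The left side tends to zero, because $(\lambda_i)$ is nonincreasing and summable. So $k>m/2$ for only finitely many $m$. $\square$

*Proof of Proposition 5.1.* A rotation by $\pi/4$ turns the equal rows $o_j,o_m$ into $\sqrt2\,o_j$ and $0$. The zero row contributes a factor $\sigma^2$ to both determinants in (2.4), so it can be deleted. Thus $\Psi(\mathcal O)=\Psi(S\widehat{\mathcal O})$, where the diagonal matrix $S$ multiplies row $j$ by $\sqrt2$.

Let $C$ be a bounded positive semidefinite operator and put $X=\sigma^2I+\widehat{\mathcal O}C\widehat{\mathcal O}^*$. Let $E_{jj}$ be the matrix whose only nonzero entry is a one in position $(j,j)$. Since $S^{-2}=I-\frac12E_{jj}$, expansion along row $j$ gives

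$$\det\big(\sigma^2I+S\widehat{\mathcal O}C\widehat{\mathcal O}^*S\big)=2\det\Big(X-\frac{\sigma^2}2E_{jj}\Big)=\big(2-\sigma^2(X^{-1})_{jj}\big)\det X.$$

Using this in (2.4), with $C=\Gamma_{\rm model}+G$ and with $C=\Gamma_{\rm model}$, yields (5.1).

If $\widehat{\mathcal O}\Gamma_{\rm model}\widehat{\mathcal O}^*$ has smallest eigenvalue $c>0$, then $\widehat K^{-1}$ and $\widehat\Sigma^{-1}$ have norm at most $1/c$ for every $\sigma$. The ratio in (5.1) therefore tends to one as $\sigma\to0$. $\square$
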